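# Sharp Depth Rates for Signatured Policies in Linear-Quadratic Mean Field Games with Common Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Signatured deep fictitious play (Sig-DFP) estimates $r$ conditional moments of a population by a linear functional of the depth-$M$ signature of the common noise. Its control network receives this estimate, the time and the agent's state. We determine how accurate such a pair can be, in continuous time, when both noises are additive and the idiosyncratic noise is nondegenerate. Consider a constant-coefficient linear-quadratic game with solvable Riccati equations whose moments have nondegenerate covariance. If the state and the moments determine the equilibrium control, the best mean squared error is exponentially small in $M$. Otherwise the best error, over all linear functionals and all measurable policies, is

$$M^{-\min\{r,3\}/3+o(1)}.$$

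For one moment, error $\epsilon$ then requires a truncated signature with $\exp(\epsilon^{-3+o(1)})$ coordinates. Moreover, estimating the moments with error $O(M^{-1-\tau})$, for any $\tau>0$, keeps the control error bounded away from zero. Both lower bounds extend to nonlinear games under a local smoothness and rank condition.

## 1. Introduction

In a mean field game (MFG) with common noise, the population distribution is a functional of the common noise path. Min & Hu (2021) avoid nested simulation of this functional with the Sig-DFP algorithm. It alternates between regressing the conditional moments on a truncated signature and training a neural feedback control. They bound the error after $n$ rounds by $C(q^n+\epsilon)$, where $q<1$ on short horizons and $\epsilon$ is the signature approximation error. The factorial decay of signatures then suggests that a small depth is enough.

That bound concerns best responses among all adapted controls. The network in the algorithm sees only $(t,X_t,\hat m_t)$, where $\hat m_t$ is the regression estimate. Conditional moments are generally not Markov, so the equilibrium control may depend on a statistic that they do not reveal.

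This does not by itself give a lower bound. The estimate $\hat m_t$ is a polynomial of high degree in the noise, and it can carry the missing statistic in its fine structure while staying close to the true moments. The agent can also try to store information in its own state. We measure how much these two devices can achieve.

**Contribution.** We work in continuous time, with additive noises and invertible idiosyncratic volatility, and we allow every measurable policy.

1. Under a local smoothness and rank condition, every output of depth $M$ has mean squared error at least $M^{-\min\{r,3\}/3-o(1)}$. If its moment error is $O(M^{-1-\tau})$, its control error is bounded below by a constant. These bounds do not depend on the network size, the sample size or the number of rounds (Theorem 4.1).

2. For linear-quadratic equilibria with nondegenerate moments, either the best error is exponentially small, or the exponents $1/3$, $2/3$ and $1$ are exact for $r=1$, $r=2$ and $r\ge3$ (Theorem 4.2). The upper bound is a construction, and we do not claim that training finds it.

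3. The slow rate occurs on every horizon in an explicit game satisfying the assumptions of Min & Hu. When $T<1$, their iteration with unrestricted best responses solves the same game with error $O(T^{2M})$ (Section 5).

**Related Literature.** Abi Jaber et al. (2026) prove factorial truncation rates for signature expansions under a growth condition on the coefficients. Horvath et al. (2026) give algebraic rates and lower bounds over smoothness classes. Agram et al. (2026) prove a qualitative approximation theorem for conditional laws. In these works the readout has access to the whole truncated signature, and with that access our linear-quadratic examples can be approximated exponentially fast. To our knowledge, no rate in either direction was known for a policy that sees the signature only through a moment estimate.

Summarizing a population by a few moments is a familiar approximation (Krusell & Smith, 1998). The need for memory in partially observed MFGs is studied by Wibault et al. (2026). Signalling by quantization goes back to Witsenhausen (1968), and hiding a message in a quantized host signal is the method of Chen & Wornell (2001); see also Grover et al. (2015). There the message must survive channel noise. Here the channel is noiseless and the constraint is the degree of the encoder.

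Our construction borrows deformation onto a skeleton from Federer & Fleming (1960) and random linear encoding of low-dimensional sets from Wu & Verdú (2010). For $r=2$, the lower bound needs a curved analogue of the line extension theorem of Keleti (2016). We derive it from a Kakeya estimate of Zahl (2025) and a Jacobian argument modeled on Katz & Rogers (2018).

## 2. Mean Field Games with Common Noise

Let $W$ and $B$ be independent Brownian motions of dimensions $d$ and $n_0$, and let $X_0\in L^2$ be independent of both. Given an $\mathcal F^B$-adapted process $m$ in $\mathbb R^r$, the representative agent solves

$$\inf_\alpha\ \mathbb E\Big[\int_0^T f(t,X_t,m_t,\alpha_t)\,dt+g(X_T,m_T)\Big]$$

over square-integrable progressive controls, where

$$dX_t=b(t,X_t,m_t,\alpha_t)\,dt+\sigma\,dW_t+\sigma^0dB_t.\tag{2.1}$$

Throughout, $\sigma$ and $\sigma^0$ are constant and $\sigma$ is invertible. The drift $b$ is Borel and uniformly Lipschitz in $(x,m,\alpha)$, and $b(\cdot,0,0,0)$ is bounded.

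An equilibrium is a pair $(\alpha^*,m^*)$ such that $\alpha^*$ is optimal against $m^*$ and

$$m_t^*=\mathbb E[\iota(X_t^*)\mid\mathcal F_t^B],\qquad \iota:\mathbb R^d\to\mathbb R^r.$$

We fix an equilibrium with $\sup_t\mathbb E|m_t^*|^2<\infty$ and $\alpha_t^*=a_t(X_t^*)$. Here $a_t(x)$ is an $\mathcal F^B$-progressive random field, Lipschitz in $x$ with a deterministic constant. Write $\bar X_t=\mathbb E[X_t^*\mid\mathcal F_t^B]$.

**Definition 2.1 (Linear equilibrium).** The equilibrium is *linear* if $\iota$ is linear, $b=b_0m+b_1x+b_2\alpha$ with constant matrices, and

$$a_t(x)=K_tx+\Lambda_t\bar X_t,$$

where $K$ and $\Lambda$ are deterministic and real analytic near $[0,T]$. It is *closed* if $\Lambda_t\bar X_t$ is almost surely a function of $m_t^*$ for almost every $t$.

The usual solution of a constant-coefficient linear-quadratic game has this linear form whenever its Riccati equations are solvable on $[0,T]$.

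## 3. Signatures and Feedback Policies

Let $S_t^M$ be the Stratonovich signature of $(s,B_s)_{s\le t}$, truncated at depth $M$. It has $\exp(\Theta(M))$ coordinates. We use three standard facts.

1. Every coordinate of $S_t^M$ lies in the sum of the Wiener chaoses of order at most $M$.
2. The processes $t^j$ and $\int_0^ts^j\,dB_s$ are linear functionals of depths $j$ and $j+1$.
3. By the shuffle identity, a product of linear functionals of depths $M$ and $M'$ is one of depth $M+M'$.

The next definition is the continuous-time form of what Algorithm 1 of Min & Hu returns.

**Definition 3.1 (Output).** An *output of depth $M$* consists of an $\mathbb R^r$-valued linear functional $l$, a Borel policy $\varphi$, and an adapted solution $X$ of (2.1) with $m=\hat m$, where

$$\hat m_t=\langle l,S_t^M\rangle,\qquad \alpha_t=\varphi(t,X_t,\hat m_t).$$

Its errors are

$$e_m=\sup_{t\le T}\mathbb E|\hat m_t-m_t^*|^2,\qquad e_\alpha=\int_0^T\mathbb E|\alpha_t-\alpha_t^*|^2dt.$$

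We write $\mathcal E_M$ for the infimum of $e_m+e_\alpha$ over all outputs of depth $M$.

This is the criterion of Min & Hu with moments in place of measures. If $\iota$ is Lipschitz, their squared Wasserstein error is at least a constant times $e_m$ for any measure flow with moments $\hat m$.

## 4. The Accuracy of Sig-DFP

Set $\bar r=\min\{r,3\}$.

### 4.1. Lower Bounds

Given orthonormal $h_0,\dots,h_r\in L^2([0,T];\mathbb R^{n_0})$, put

$$\xi_i=\int_0^Th_i\cdot dB,\qquad B^\perp=B-\sum_i\xi_i\int_0^\cdot h_i(s)\,ds.$$

Then $\xi$ is a standard Gaussian vector independent of $B^\perp$, and functionals of $B$ are functions of $(\xi,B^\perp)$. The following condition says that the noise can move the control without moving the moments.

**Assumption 4.1.** For $t>0$, the state $X_t^*$ has a jointly measurable conditional density $\rho_t(x)$ given $B$. For every $(t,x)$ in a set of positive measure, there are $h_0,\dots,h_r$ and a unit vector $v$ with the following property. With positive probability in $B^\perp$, there is a nonempty open set of $\xi$ on which

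$$\xi\longmapsto\big(m_t^*,\,v\cdot a_t(x)\big)\in\mathbb R^{r+1}$$

is a $C^\infty$ diffeomorphism onto its image and $\rho_t(x)$ is bounded away from zero.

**Theorem 4.1 (Lower bounds).** *Under Assumption 4.1, for each $\tau>0$ there is $c>0$ such that every output of sufficiently large depth $M$ satisfies*

$$e_m+e_\alpha\ge cM^{-\bar r/3-\tau},\tag{4.1}$$

$$M^{1+\tau}e_m+e_\alpha\ge c.\tag{4.2}$$

By (4.2), a sufficiently accurate regression prevents the control from converging.

### 4.2. Sharpness for Linear Equilibria

**Theorem 4.2 (Dichotomy).** *Suppose that the equilibrium is linear and that $\operatorname{Cov}(m_t^*)$ is invertible for some $t$.*

*(i) If it is closed, then $\mathcal E_M\le Ce^{-cM}$ for some $C,c>0$.*

*(ii) If it is not closed, then Assumption 4.1 holds and $\mathcal E_M=M^{-\bar r/3+o(1)}$.*

In case (ii), the smallest truncated signature that permits error $\epsilon$ has $\exp(\epsilon^{-3/\bar r+o(1)})$ coordinates. The two theorems are proved in Appendices B and C.

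Here is an informal account of the exponents. A polynomial of degree $M$ in Gaussian variables resolves lengths down to $w=M^{-1/2}$. To leave room for the missing statistic, the estimate must push most of the mass of $m_t^*$ onto a thin set. Suppose it does so by displacements of size at most $s$. A degree obstruction forces decoding to fail on a fraction $(w/s)^{\bar r}$ of the space, while the displacements cost $s^{3-\bar r}w^{\bar r-1}$. The two terms balance at $s=w^{1/3}$, where both equal $M^{-\bar r/3}$.

## 5. Examples

**A game with a hidden trend.** Let $X=(X^1,X^2)\in\mathbb R^r\times\mathbb R^r$, $X_0=0$, $n_0=r$, and

$$dX_t^1=(X_t^2+\alpha_t)\,dt+dW_t^1,\qquad dX_t^2=dW_t^2+dB_t,$$

$$f=\tfrac12|\alpha|^2,\qquad g(x,m)=x^1\cdot m,\qquad\iota(x)=x^1.$$

The dynamics are linear, the costs are convex with Lipschitz derivatives, and the weak monotonicity expression for $g$ equals $|m-m'|^2$. Thus Assumption C.1 of Min & Hu holds.

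Completing the square shows that the best response to $m$ is $\alpha_t=-\mathbb E[m_T\mid\mathcal F_t^B]$. On flows of the form $m_t=\int_0^t(t-s)c(s)\,dB_s$, the best response map therefore acts by

$$c(s)\longmapsto1-(T-s)c(s).$$

Its fixed point gives

$$m_t^*=\int_0^t\frac{t-s}{1+T-s}\,dB_s,\qquad \alpha_t^*=-\int_0^t\frac{T-s}{1+T-s}\,dB_s=-\frac{m_t^*+(T-t)B_t}{1+T-t}.$$

Since $\bar X_t=(m_t^*,B_t)$, the equilibrium is linear. The two kernels are not proportional for $0<t<T$, so it is not closed. Hence $\mathcal E_M=M^{-\bar r/3+o(1)}$ for every $T>0$.

*Comparison with unrestricted best responses.* Start from $c=0$. The $n$th iterate is a polynomial of degree $n-1$, so the corresponding flow is represented exactly at depth $n+1$. For $T<1$, depth $M$ therefore gives total error $O(T^{2M})$, with no signature error in any round. The slow rate comes entirely from the inputs of the policy.

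**The benchmarks of Min & Hu.** In all three of their experiments, the explicit optimal control is a function of the inputs given to the network. Those experiments therefore cannot detect the obstruction.

## 6. Conclusion

For linear equilibria with nondegenerate moments, the architecture of Sig-DFP has either exponential accuracy or the exact exponent $\min\{r,3\}/3$. In these games the remedy is simple. One can pass an estimate of all of $\bar X_t$ to the policy, or the signature itself, and exponential accuracy becomes attainable again. Our lower bounds do not apply to those variants or to the generative variant suggested by Min & Hu. We have not determined the factors $M^{o(1)}$.

## A. Preliminaries on Polynomial Curves and Maps

We write $|E|$ for outer Lebesgue measure and $E^{(\delta)}$ for the closed $\delta$-neighborhood of $E$. Constants may depend on the dimensions, on fixed degrees and on $\tau$.

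The following estimate is needed only when $r=2$.

**Theorem A.1 (Zahl, 2025, Theorem 1.11 and Example 1.10).** *Let $\mathcal F$ be a bounded family of polynomials of degree at most $k$ on $[0,1]$, where $k\ge1$, and let $\kappa>0$. The following holds for all small $\delta$. If $F\subset\mathcal F$ has at most $\varrho/\delta$ elements in every $C^k$-ball of radius $\varrho\ge\delta$, then*

$$\Big\|\sum_{f\in F}\mathbf 1_{(\operatorname{graph}f)^{(\delta)}}\Big\|_{(k+1)/k}\le\delta^{-\kappa}(\delta\,\#F)^{k/(k+1)}.$$

**Lemma A.1 (Extension of curves).** *Fix $k\ge1$ and $\tau>0$. For compact $E\subset\mathbb R^2$, let $Y$ be the set of points $\gamma(0)$, where $\gamma:[0,1]\to[-2,2]^2$ is polynomial of degree at most $k$ and $|\gamma^{-1}(E)|\ge1/2$. For all small $\delta$, uniformly in $E$,*

$$|Y|\le\delta^{-\tau}|E^{(2\delta)}|.$$

*Proof.* Set $\kappa=\tau/(2k+3)$, $k'=\lceil1/\kappa\rceil$ and $\lambda=1/\lceil\delta^{-\kappa}\rceil$. Partition $[0,1]$ into intervals $I$ of length $\lambda$. A *strip* is a set $\{x\in J,\ |y-f(x)|\le\varrho\}$, where $J$ is an interval and $\deg f\le k'$, or such a set with the coordinates exchanged.

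*Step 1: one strip.* For a strip $S$, let $Y(S,I)$ consist of the starting points of curves of degree at most $k$ with $\gamma(I)\subset S$. We claim that

$$|Y(S,I)|\le C\lambda^{-2k}|S|.\tag{A.1}$$

We use three standard semialgebraic facts: choice with parameters, $C^1$ cell decomposition, and the uniform bound on the number of components in a family (van den Dries, 1998). Select a curve $\gamma_y$ for each $y\in Y(S,I)$, semialgebraically in $y$, $S$ and $I$. The selection is $C^1$ in $y$ on an open subset $Y'$ of full measure.

The Jacobian $\Delta(y,t)=\det\nabla_y\gamma_y(t)$ is a polynomial in $t$ of degree at most $2k$, and $\Delta(y,0)=1$. Hence the average of $|\Delta(y,\cdot)|$ over $I$ is at least $c\lambda^{2k}$. For $t\in I$, the map $y\mapsto\gamma_y(t)$ takes values in $S$, and each fiber has at most $C$ isolated points. The area formula gives $\int_{Y'}|\Delta(y,t)|\,dy\le C|S|$. Averaging over $I$ proves (A.1).

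*Step 2: arcs as graphs.* Take a curve from the statement. Exchanging coordinates if necessary, assume that $V=\sup|\gamma_1'|\ge\sup|\gamma_2'|$.

If $V\lambda\le\delta$, some arc $\gamma(I)$ lies in the triple of a $\delta$-grid square that meets $E$. These triples are strips of total area at most $9|E^{(2\delta)}|$.

Suppose that $V\lambda>\delta$. By the Remez inequality, $|\gamma_1'|\ge2c_0V$ outside a set of measure $1/4$, where $c_0=c_0(k)$. So on a quarter of some interval $I$, both $\gamma\in E$ and $|\gamma_1'|\ge2c_0V$. For small $\delta$, Markov's polynomial inequality gives $|\gamma_1'|\ge c_0V$ throughout $I$.

The arc is thus the graph of a function $\phi$ with $|\phi^{(i)}|\le C_iV^{1-i}$ for $i\ge1$. Its domain lies in an interval $J=[j\ell,(j+2)\ell]$, where $j\in\mathbb Z$ and $\ell\in[V\lambda,2V\lambda)$ is a power of two. Let $f$ be a Taylor polynomial of $\phi$ of degree $k'$. Since $V\le C$, we have $|f-\phi|\le C\lambda^{k'+1}\le\delta$ on the domain of $\phi$, and $|f|\le3$ on $J$.

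Consequently $f\in\mathcal F_J$. Here $\mathcal F_J$ is the family of polynomials of degree at most $k'$, bounded by $3$ on $J$, such that $(x,f(x))\in E^{(\delta)}$ on at least a fraction $c_0/16$ of $J$.

*Step 3: covering by strips.* Rescale $J$ horizontally to $[0,1]$, and put

$$A=|E^{(2\delta)}\cap(J\times\mathbb R)|/|J|.$$

Let $F\subset\mathcal F_J$ be maximal subject to the ball condition of Theorem A.1 with degree $k'$. That theorem and Hölder's inequality give

$$c\,\delta\,\#F\le\delta^{-\kappa/(k'+1)}(\delta\,\#F)^{k'/(k'+1)}A^{1/(k'+1)}.$$

Thus $\delta\,\#F\le C\delta^{-\kappa}A$.

By maximality, each $f\in\mathcal F_J$ lies in a ball of some radius $\varrho\ge\delta$ containing at least $\varrho/(2\delta)$ elements of $F$. Vitali's lemma selects disjoint such balls whose fivefold dilates cover $\mathcal F_J$. Their radii satisfy $\sum\varrho_i\le2\delta\,\#F$. Pick $f_i\in F$ in each ball. Every arc associated with $J$ lies in one of the strips $\{x\in J,\ |y-f_i(x)|\le7\varrho_i\}$, whose total area is at most $C\delta^{-\kappa}A|J|$.

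There are $O(\log(1/\delta))$ possible lengths $\ell$, and the intervals of each length have bounded overlap. Summing (A.1) over all strips and all $I$ gives

$$|Y|\le C\lambda^{-2k-1}\delta^{-\kappa}\log(1/\delta)\,|E^{(2\delta)}|\le\delta^{-\tau}|E^{(2\delta)}|.\qquad\square$$

Next we show that a nearly polynomial map close to the identity cannot send almost all of its domain into a small set. Let $1/s$ be a multiple of $4$, and let $h=s^3$. Divide $[-1,1]^r$ into *blocks* of side $s$, and these into *cells* of side $h$.

A $C^1$ map $P:[-1,1]^r\to\mathbb R^r$ is *$(k,h)$-tame* if, for every cell $Q=x_Q+[0,h]^r$, the map $p(u)=P(x_Q+hu)$ is within $h^8$ in $C^1([0,1]^r)$ of a polynomial map $q$ of degree at most $k$.

**Lemma A.2.** *Fix $r,k\ge1$ and $\tau>0$. There is $c>0$ such that the following holds for all small $h$. Let $P$ be $(k,h)$-tame, let $G\subset\mathbb R^r$ be Borel, and put*

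$$\epsilon_1=\int|P(x)-x|^2dx,\qquad\epsilon_2=|\{P\notin G\}|,\qquad\nu=|G\cap[-2,2]^r|.$$

*(a) We have $h^{-2}\epsilon_1+\epsilon_2+\nu\ge c$.*

*(b) If $r\le2$ and $\nu\le h^\tau$, then $\epsilon_1+\epsilon_2\ge h^{2r/3+\tau}$.*

*Proof.* Write $R(x)=P(x)-x$. Equivalence of norms on polynomials gives

$$\sup_Q|R|+h\sup_Q|\nabla R|\le C\Big(h^{-r}\int_Q|R|^2\Big)^{1/2}+Ch^8.\tag{A.2}$$

*Part (a).* The cells on which the average of $|R|^2$ is at most $\epsilon_1$ have total volume at least $1$. If $h^{-2}\epsilon_1$ is small, then $|R|\le h/2$ and $|\nabla R|\le1/2$ on these cells. So $P$ is injective on each of them, with Jacobian at least $2^{-r}$. Their images lie in $[-2,2]^r$ and overlap at most $3^r$ times. Hence $1\le\epsilon_2+6^r\nu$.

*Part (b).* Suppose that $\epsilon_1+\epsilon_2<h^\tau s^{2r}$. For a small constant $\theta=\theta(k)$, call a cell *light* if

$$\int_Q|R|^2+|Q\cap\{P\notin G\}|\le\theta h^r.$$

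By (A.2), $|R|\le1/2$ on light cells. Call a cell *far* if $\sup_Q|R|>s/8$. There are $O(h^\tau s^{-r})$ cells that are not light and, by (A.2), $O(h^\tau s^{-r-2})$ far cells. Thus at least half of the blocks contain only light cells and fewer than $s^{-2}/4$ far cells.

In such a block, consider the concentric cubes of half-side $s/4+(j+\frac12)h$, for $0\le j<s^{-2}/4$. Each cell meets at most one of their boundaries. So $|R|\le s/8$ on one entire boundary. By homotopy invariance of the Brouwer degree, the image of the block contains the concentric cube of side $s/4$. Therefore

$$Y=\bigcup_{Q\text{ light}}P(Q)\quad\text{satisfies}\quad|Y|\ge2^{-r-1}.\tag{A.3}$$

We obtain a contradiction by showing that $|Y|=o(1)$.

*The case $r=1$.* For a light cell, $P(Q)$ is an interval and

$$|P(Q)\setminus G|\le\theta\sup|p'|\le C\theta\,(|P(Q)|+h^8).$$

For small $\theta$, this gives $|P(Q)|\le2|P(Q)\cap G|+h^8$. A finite family of intervals has a subfamily with the same union and overlap at most two. Hence $|Y|\le4\nu+2h^7$.

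*The case $r=2$.* Set $\delta=h^7$. Let $E_0$ be the union of the closed $\delta$-grid squares in $[-2,2]^2$ in which $G$ has density at least $1/2$. Then $|E_0|\le2\nu$.

For a light cell, $\|q\|_{C^2}\le C$. Put $D=\sup|\det\nabla q|$. The light cells with $D\le h^3$ contribute at most $8h$ to $|Y|$. For every other light cell, we claim that

$$|\{u\in[0,1]^2:p(u)\notin E_0\}|\le1/64.\tag{A.4}$$

By the Remez inequality, there is $c_0=c_0(k)>0$ such that

$$U=\{u\in[c_0,1-c_0]^2:|\det\nabla q(u)|\ge c_0D\}$$

has measure at least $127/128$. At $u\in U$, the least singular value of $\nabla q(u)$ is at least $ch^3$. On a ball of radius $c'h^3$ about $u$, the matrix $\nabla p$ differs from $\nabla q(u)$ by at most $ch^3/2$. By the quantitative inverse function theorem, $P(Q)$ contains a ball of radius $c''h^6\ge2\delta$ about $p(u)$.

Let $\Omega$ be the union of the grid squares containing a point $p(u)\notin E_0$ with $u\in U$. These squares lie in $P(Q)$, and $G$ has density below $1/2$ in each. So

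$$|\Omega|\le2|P(Q)\setminus G|\le4\theta D.$$

If $p(u)\in\Omega$, then $q(u)\in\Omega^{(\delta)}$, a set of area at most $9|\Omega|$. By Bézout's theorem, each fiber of $q$ has at most $k^2$ regular points. The area formula now yields

$$c_0D\,|\{u\in U:p(u)\notin E_0\}|\le36k^2\theta D.$$

This proves (A.4) for small $\theta$.

Fix any $u_0\in[0,1]^2$. Averaged over $u_1\in[0,1]^2$, the fraction of the segment $[u_0,u_1]$ on which $p\notin E_0$ is at most $\int_0^1\min\{1,t^{-2}/64\}\,dt<1/2$. Choose $u_1$ for which this fraction is below $1/2$, and set

$$\gamma(t)=q(u_0+t(u_1-u_0))+p(u_0)-q(u_0).$$

This curve starts at $p(u_0)$, stays in $[-2,2]^2$, and lies in $E_0^{(\delta)}$ at least half of the time. Lemma A.1, with $\tau/14$ in place of $\tau$, gives

$$|Y|\le8h+h^{-\tau/2}|E_0^{(3\delta)}|\le8h+Ch^{\tau/2}.$$

Both cases contradict (A.3). $\square$

## B. Proof of Theorem 4.1

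We first treat a deterministic encoding problem.

**Lemma B.1.** *Along a sequence $M\to\infty$, let $P_M:[-1,1]^{r+1}\to\mathbb R^r$ satisfy*

$$\|\nabla^jP_M\|_\infty\le C_jM^{(j+r+1)/2}\quad\text{for all }j,\tag{B.1}$$

*and let $\psi_M:\mathbb R^r\to\mathbb R$ be Borel. Put*

$$\eta_1=\int|P_M(x,z)-x|^2\,dx\,dz,\qquad\eta_2=\int1\wedge|\psi_M(P_M(x,z))-z|^2\,dx\,dz.$$

*For every $\tau>0$, both $M^{1+\tau}\eta_1+\eta_2$ and $M^{\bar r/3+\tau}(\eta_1+\eta_2)$ have positive lower limit.*

*Proof.* Choose an admissible $h\asymp M^{-1/2-\tau}$. On a rescaled cell, the Taylor polynomial of degree $k$ has $C^1$ error $O(M^{-(k+1)\tau+(r+1)/2})$. So for some $k=k(r,\tau)$ and all large $M$, every slice $P_M(\cdot,z)$ is $(k,h)$-tame.

For $0<u\le1$, let $G_z=\{y:|\psi_M(y)-z|\le u\}$. Consider the quantities $\epsilon_1,\epsilon_2,\nu$ of Lemma A.2 for the pair $(P_M(\cdot,z),G_z)$. Their integrals over $z\in[-1,1]$ are at most $\eta_1$, $\eta_2/u^2$ and $2\cdot4^ru$. By Markov's inequality, some $z$ satisfies

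$$\epsilon_1\le2\eta_1,\qquad\epsilon_2\le2\eta_2/u^2,\qquad\nu\le4^{r+1}u.$$

Take $u$ to be a small constant. Part (a) gives $h^{-2}\eta_1+\eta_2\ge c$. Since $\tau$ is arbitrary, this proves the first assertion, and also the second when $r\ge3$.

For $r\le2$, take $u=4^{-r-1}h^\tau$. Part (b) gives $\eta_1+\eta_2\ge ch^{2r/3+3\tau}$, which proves the second assertion in the same way. $\square$

*Proof of Theorem 4.1.* Take any sequence of outputs with finite errors and depths $M\to\infty$. Let $(A_M,A_M')$ be either $(M^{\bar r/3+\tau},M^{\bar r/3+\tau})$ or $(M^{1+\tau},1)$. It suffices to show that

$$\liminf\,(A_Me_m+A_M'e_\alpha)>0.$$

*Step 1: replacing the agent's state by the equilibrium state.* Put $e=e_m+e_\alpha$. Gronwall's inequality gives $\sup_t\mathbb E|X_t-X_t^*|^2\le Ce$. Hence

$$\int_0^T\mathbb E|\alpha_t-a_t(X_t)|^2dt\le Ce.$$

The drift of $X$ can therefore be written as $b(t,X_t,m_t^*,a_t(X_t))+\sigma\beta_t$, with $\mathbb E\int_0^T|\beta_t|^2dt\le Ce$. Thus $X$ and $X^*$ are the images of $(X_0,B,W+\int\beta\,dt)$ and $(X_0,B,W)$ under the same pathwise solution map.

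Brownian motion with an adapted drift $\beta$ has relative entropy at most $\frac12\mathbb E\int|\beta|^2dt$ with respect to Wiener measure (Lehec, 2013, Proposition 1). Apply this to $(B,W)$, conditionally on $X_0$. By data processing, the law of $(X_t,B)$ has relative entropy at most $Ce$ with respect to that of $(X_t^*,B)$.

For $0\le\Psi\le1$ and probability measures $\mathsf P,\mathsf Q$,

$$\mathbb E_{\mathsf Q}\Psi\le2\mathbb E_{\mathsf P}\Psi+2\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf Q})^2\le2\mathbb E_{\mathsf P}\Psi+2\operatorname{KL}(\mathsf P\,|\,\mathsf Q).$$

Taking $\Psi_t(x)=1\wedge|\varphi(t,x,\hat m_t)-a_t(x)|^2$, we obtain

$$\int_0^T\!\!\int_{\mathbb R^d}\mathbb E[\rho_t(x)\Psi_t(x)]\,dx\,dt\le Ce.\tag{B.2}$$

*Step 2: reduction to finite dimensions.* Fix $(t,x)$ as in Assumption 4.1, and define

$$\mathcal R_M=\mathbb E\big[A_M|\hat m_t-m_t^*|^2+A_M'\rho_t(x)\Psi_t(x)\mid B^\perp\big].$$

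For almost every $B^\perp$, the variable $m_t^*$ is square integrable in $\xi$, and each $\hat m_t$ is a polynomial in $\xi$ of degree at most $M$. Fix such a value for which the open set in the assumption exists. We claim that $\liminf\mathcal R_M>0$.

Otherwise $\mathcal R_M\to0$ along a subsequence, on which $\hat m_t$ is bounded in Gaussian $L^2$. The Hermite expansion gives $\|\nabla^j\hat m_t\|_2\le M^{j/2}\|\hat m_t\|_2$. By Sobolev embedding, the bounds (B.1) hold on compact sets of $\xi$.

Use $(m_t^*,v\cdot a_t(x))$ as coordinates on the open set, and rescale a small closed cube in these coordinates to $[-1,1]^{r+1}$. This fixed smooth change of variables preserves (B.1). Apply Lemma B.1 to $\hat m_t$ and the decoder $v\cdot\varphi(t,x,\cdot)$, rescaled in the same way. On the cube, the density of the new coordinates and $\rho_t(x)$ are bounded below. So $\mathcal R_M\ge c(A_M\eta_1+A_M'\eta_2)$, and the lemma gives a contradiction.

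Apply Fatou's lemma first in $B^\perp$, and then over a bounded set of such $(t,x)$ of positive measure. This gives $\liminf\iint\mathbb E\mathcal R_M\,dx\,dt>0$. By (B.2) and $A_M\ge A_M'$, the integral is at most $C(A_Me_m+A_M'e_\alpha)$. $\square$

## C. Proof of Theorem 4.2

Conditioning (2.1) on $B$ gives a linear equation for $\bar X$. Let $\Phi$ be its fundamental matrix, which is analytic, and put

$$Z_t=\int_0^t\Phi_s^{-1}\sigma^0\,dB_s.$$

Identify the span of the ranges of the integrand with $\mathbb R^n$. By analyticity, $\Sigma_t=\operatorname{Cov}(Z_t)$ is invertible for every $t>0$. There are deterministic analytic coefficients such that

$$m_t^*=u_t+H_tZ_t,\qquad a_t(x)=K_tx+\lambda_t+L_tZ_t.$$

The matrix $H_t$ has rank $r$ except at finitely many times. The equilibrium is closed exactly when $\ker H_t\subset\ker L_t$ for almost every $t$.

We use policies of the form $\varphi(t,x,y)=K_tx+\lambda_t+\zeta(t,y)$. Their state equations are linear in $X$ and so have strong solutions. Gronwall's inequality gives

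$$e_\alpha\le Ce_m+C\int_0^T\mathbb E|\zeta(t,\hat m_t)-L_tZ_t|^2dt.\tag{C.1}$$

**The closed case.** Analytic functions on $[0,T]$ admit polynomial approximations with error exponentially small in the degree. Approximating $u$, $H$ and the integrand of $Z$ gives a functional of depth $M$ with $e_m\le Ce^{-cM}$.

For almost every $t$, we have $L_t=\Gamma_tH_t$, where $\Gamma_t=L_tH_t^\top(H_tH_t^\top)^{-1}$. The zeros of $\det(H_tH_t^\top)$ have finite order. So for some $j$ and all small $\eta$, we have $|\Gamma_t|\le C\eta^{-j}$ outside a set of times of measure $C\eta$. Take $\zeta(t,y)=\Gamma_t(y-u_t)$ outside this set and $\zeta=0$ on it. Then (C.1) gives

$$e_\alpha\le C(\eta+\eta^{-2j}e^{-cM}).$$

Choosing $\eta=e^{-cM/(2j+1)}$ proves (i).

**The lower bound in (ii).** For a set of times $t>0$ of positive measure, there is a unit vector $v$ such that $(m_t^*,v\cdot L_tZ_t)$ is a nondegenerate Gaussian vector. Take $h_0,\dots,h_r$ spanning its Wiener kernels. The map in Assumption 4.1 is then an affine bijection for every $x$.

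The variable $X_t^*-\bar X_t$ is independent of $B$. Since $\sigma$ is invertible, it has a positive continuous density. The value $\rho_t(x)$ is this density at $x-\bar X_t$, which is affine in $\xi$. Thus Assumption 4.1 holds, and Theorem 4.1 applies.

**The upper bound in (ii).** Fix a small $\tau>0$ and set $w=M^{-1/2+\tau}$. Below, $\lesssim$ hides constants and fixed powers of $\log M$. We construct an output with $e_m+e_\alpha\lesssim w^{2\bar r/3}$.

*Step 1: pushing most of space onto a thin set.* Let $s_j=2^jw$ for $0\le j\le J$, where $J$ is chosen so that $s=s_J\asymp w^{1/3}$. The *walls of level $j$* are $s_j\mathbb Z+[-w/4,w/4]$. They form a decreasing sequence of sets.

Let $c_j$ be the staircase $s_j\lfloor x/s_j\rfloor$, convolved with a standard mollifier supported in $[-w/4,w/4]$. Then $|c_j(x)-x|\le2s_j$, and $c_j(x)\in w\mathbb Z$ off the walls of level $j$. Apply $c_j$ coordinatewise on $\mathbb R^n$.

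For $1\le j\le J$, let $A_j$ be the set of points with at least $\bar r-1$ coordinates in walls of level $j-1$. These sets also decrease. By mollification, choose $s$-periodic cutoffs $0\le\chi_j\le1$, with $|\nabla^i\chi_j|\le C_iw^{-i}$, that equal $1$ within distance $(J-j)w$ of $A_j$ and vanish beyond distance $(J-j+1)w$. Then $\chi_{j+1}(x)>0$ implies $\chi_j(x)=1$. Define

$$F=c_0+\sum_{j=1}^J\chi_j\,(c_j-c_{j-1}).$$

Since $\sum s_j\le2s$, we have $|\nabla^iF|\le C_iw^{-i}$ for $i\ge1$.

Let $\mathcal B$ be the set of points with at least $\bar r$ coordinates in walls of level $J$. For $x\notin\mathcal B$, there are two possibilities.

- Every $\chi_j(x)$ equals $1$. Then $F(x)=c_J(x)$, and all but at most $\bar r-1$ of its coordinates lie in $w\mathbb Z$.
- There is a first $j$ with $\chi_j(x)<1$. Then $x\notin A_j$, and $F(x)$ lies between $c_{j-1}(x)$ and $c_j(x)$. Outside a common set of at most $\bar r-2$ coordinates, both points have entries in $w\mathbb Z$.

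In either case, $F(x)$ lies in an affine subspace of dimension at most $\bar r-1$, specified by at most two points of $w\mathbb Z^n$ within distance $C$ of $x$ and a set of coordinate directions.

In a period cube, $\mathcal B$ has density at most $C(w/s)^{\bar r}\le Cw^{2\bar r/3}$. The set $\{\chi_j>0\}$ has density at most $C(Jw/s_j)^{\bar r-1}$. Also $|F(x)-x|\le Cs_j$, where $j$ is the last index with $\chi_j(x)>0$, or $j=0$ if there is none. So the average of $|F(x)-x|^2$ is at most

$$Cw^2+C\sum_js_j^2(Jw/s_j)^{\bar r-1}\lesssim s^{3-\bar r}w^{\bar r-1}\lesssim w^{2\bar r/3}.$$

*Step 2: one translation for all times.* Replace $F$ by $F(\cdot+\vartheta)-\vartheta$ and $\mathcal B$ by $\mathcal B-\vartheta$, where $\vartheta\in[0,s]^n$. Averaging over $\vartheta$, we can choose it so that

$$\mathbb E|F(Z_t)-Z_t|^2+\mathbb P(Z_t\in\mathcal B)\lesssim w^{2\bar r/3}$$

at $t=0$ and at all times $t_i=2^{-i}T$ with $0\le i\le4\log_2M$.

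The covariance $\Sigma_t$ increases with $t$, and analyticity gives $\det\Sigma_{2t}\le C\det\Sigma_t$. So for $t\in[t_{i+1},t_i]$, the density of $Z_t$ is at most $C$ times that of $Z_{t_i}$. For $t\le CM^{-4}$, use the bound at zero and the Lipschitz constant $C/w$ of $F$. We conclude that

$$\sup_t\mathbb E|F(Z_t)-Z_t|^2+\int_0^T\mathbb P(Z_t\in\mathcal B)\,dt\lesssim w^{2\bar r/3}.\tag{C.2}$$

*Step 3: a decodable projection.* Put

$$\mathcal K=F(\{|x|\le\log M\}\setminus\mathcal B),\qquad\delta=M^{-2n-r-3}.$$

For large $M$, the set $\mathcal K$ lies in the ball of radius $2\log M$. By Step 1, it is covered by $CM^{2n}$ affine subspaces of dimension at most $r-1$. So it has a $\delta$-net $\mathcal N\subset\mathcal K$ with at most $M^{2n+1}\delta^{1-r}$ points.

Let $V$ be uniform on $[-1,1]^{r\times n}$ and put $\Theta_t=H_t+wV$. There is a deterministic $C_1$ with $\|\Theta_t\|\le C_1$. Call $(t,z)$ *ambiguous* if some $z'\in\mathcal N$ satisfies

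$$|z'-z|>w,\qquad|\Theta_t(z'-z)|\le(C_1+2)\delta.$$

When $|z'-z|>w$, the $r$ coordinates of $\Theta_t(z'-z)$ are independent, with densities at most $Cw^{-2}$. Each fixed $(t,z)$ is therefore ambiguous with probability at most

$$C\,\#\mathcal N\,(\delta/w^2)^r\le CM^{-2}.$$

By Fubini's theorem, we can fix $V$ so that

$$\int_0^T\mathbb P\big((t,F(Z_t))\text{ is ambiguous}\big)\,dt\le CM^{-2}.\tag{C.3}$$

Order $\mathcal N$, and let $\psi_t(y)$ be its first point minimizing $|\Theta_tz'-y|$. This is Borel in $(t,y)$. If $z\in\mathcal K$, $|y-\Theta_tz|\le\delta$ and $(t,z)$ is not ambiguous, then $|\psi_t(y)-z|\le w$.

*Step 4: realization at depth $M$.* Set $D=\lfloor M^\tau\rfloor$ and $N=\lfloor M^{1-\tau}\rfloor-1$. Approximate $u$, $H$ and the integrand of $Z$ by polynomials of degree less than $D$, with uniform error $Ce^{-cD}$. Denote the results by $u^D$, $H^D$ and $Z^D$.

Choose a constant $\varsigma$ with $\operatorname{Cov}(Z_t^D)\le\varsigma^2I/2$ for all $t$ and $D$. Let $F_N$ be the Hermite partial sum of $F$ of degree $N$ for the centered Gaussian law with covariance $\varsigma^2I$. By Cramér's inequality, the normalized Hermite polynomials are bounded by $Ce^{|x|^2/(4\varsigma^2)}$. For each fixed $i>n$, the Cauchy–Schwarz inequality and the bound on $\nabla^iF$ show that the Hermite coefficients satisfy

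$$\sum_{|\mathbf j|>N}|\hat F_{\mathbf j}|\le\Big(\sum_{|\mathbf j|>N}|\mathbf j|^{-i}\Big)^{1/2}\Big(\sum_{|\mathbf j|>N}|\mathbf j|^i|\hat F_{\mathbf j}|^2\Big)^{1/2}\le C_iN^{n/2}(Nw^2)^{-i/2}.$$

Since $Nw^2\asymp M^\tau$, this decays faster than every power of $M$. Define

$$\hat m_t=u_t^D+(H_t^D+wV)\,F_N(Z_t^D).$$

By Section 3, this is a single time-independent linear functional of depth at most $(N+1)D\le M$. The expectations $\mathbb E\exp(|Z_t^D|^2/(2\varsigma^2))$ are uniformly bounded, and $F$ is $C/w$-Lipschitz. Hence, for every fixed $i$,

$$\sup_t\mathbb E|\hat m_t-u_t-\Theta_tF(Z_t)|^2=O(M^{-i}).\tag{C.4}$$

Together with (C.2), this gives $e_m\lesssim w^{2\bar r/3}$.

Finally, take $\zeta(t,y)=L_t\psi_t(y-u_t)$. By Step 3,

$$|\psi_t(\hat m_t-u_t)-Z_t|\le w+|F(Z_t)-Z_t|$$

unless one of the following occurs:

- $|Z_t|>\log M$;
- $Z_t\in\mathcal B$;
- $(t,F(Z_t))$ is ambiguous;
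- $|\hat m_t-u_t-\Theta_tF(Z_t)|>\delta$.

Since $|\psi_t|\le2\log M$, Gaussian tails make the contribution of the first event smaller than every power of $M$. Outside that event, the decoding error is at most $3\log M$. The time-integrated probabilities of the other three events are $\lesssim w^{2\bar r/3}$, by (C.2), (C.3) and (C.4). Thus (C.1) gives $e_\alpha\lesssim w^{2\bar r/3}$.

Since $\tau$ was arbitrary, $\mathcal E_M\le M^{-\bar r/3+o(1)}$. $\square$
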